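# Fixed-Parameter Extended Formulations Beyond Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of the vertex covers of size $k$ in a graph has an extended formulation of fixed-parameter tractable (FPT) size. We ask which other FPT problems share this property. For odd cycle transversal, directed feedback vertex set and undirected multicut, we prove that formulations of size $2^{k^{O(1)}}n\log n$ exist. In general, however, an FPT algorithm does not guarantee an FPT formulation. Size $n^{\Omega(k)}$ is needed in the worst case for directed multiway cut with two terminals. It is also needed for the bases of rank-$k$ matrices over large prime fields, over which the greedy algorithm optimizes. Finally, we prove a dichotomy for deleting $k$ out of $n$ Boolean constraints in the presence of undeletable 2-clauses: every finite constraint language either admits size $2^{k^{O(1)}}n\log n$ or requires size $n^{\Omega(k)}$. All lower bounds are unconditional.

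*Keywords:* extended formulation, fixed-parameter tractable, feedback vertex set, multicut, matroid, flow augmentation

## 1. Introduction

For a family $\mathcal F$ of subsets of an $n$-element set $V$, write
$$P_k(\mathcal F):=\operatorname{conv}\{x^Z \mid Z\in\mathcal F,\ |Z|=k\},$$
where $x^Z$ is the characteristic vector of $Z$. Listing the vertices gives an extended formulation of size at most $\binom nk$. A formulation is *FPT* if its size is at most $f(k)$ times a fixed polynomial in the input size.

Buchanan [3] gave FPT formulations for vertex covers of graphs and of hypergraphs with edges of bounded size. Those problems have only $f(k)$ minimal solutions of size at most $k$. The central cut and cycle problems of parameterized complexity are different. For example, $k$ disjoint directed cycles of equal length have $(n/k)^k$ minimum feedback vertex sets. An algorithm may discard almost all of them, but a formulation must keep every one.

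This raises two questions. Do these problems have FPT formulations? More generally, does an FPT algorithm, or at least one that handles arbitrary weights, imply an FPT formulation?

### 1.1. Our contributions

We answer the first question positively for odd cycle transversal, directed (subset) feedback vertex set, and undirected vertex multicut with any number of terminal pairs. Formulations of size $2^{k^{O(1)}}n\log n$ exist, where $n$ is the number of vertices (Corollary 1).

We answer both forms of the second question negatively. For every large fixed $k$ and infinitely many $n$, some instances of each of the following problems require size $n^{\Omega(k)}$.

- Choosing $k$ linearly independent columns of a $k\times n$ matrix over a prime field whose order grows with $n$ (Theorem 6). The weighted problem is solvable in polynomial time, so this is a parameterized counterpart of Rothvoß's theorem on matchings [19].
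- Directed multiway cut with two terminals (Theorem 7), which is FPT [4].

These exponents are optimal up to a constant factor. We also classify Boolean constraint deletion over every finite language, when undeletable 2-clauses are allowed (Theorem 8). For fixed $k$, the worst-case size is either nearly linear or $n^{\Omega(k)}$.

### 1.2. Preliminaries and related work

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Passing to a face or an affine image does not increase it. We assume $n\ge2$ and $k\ge1$. A *2-clause* is a disjunction of two literals, possibly equal. We use four known results.

**Theorem 1** (Balas [2]). *For polytopes $P^i$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_iP^i)\le\sum_i(\operatorname{xc}(P^i)+1)$.*

**Theorem 2** (Yannakakis [21]). *Take finitely many points of a polytope $P$ and finitely many affine functions nonnegative on $P$. The matrix of their values is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices.*

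**Theorem 3** (Schaefer [20]). *A Boolean relation $\varrho$ is a conjunction of 2-clauses if and only if it is closed under coordinatewise majority. If it is not, then every Boolean relation can be defined from $\varrho$-constraints and 2-clauses by conjunction and existential quantification.*

**Theorem 4** (flow augmentation; Kim, Kratsch, Pilipczuk and Wahlström [10]). *Let $G$ be a directed multigraph with unit capacities and terminals $s,t$, and let $\kappa\ge2$. There is a random set $A$ of new arcs of infinite capacity with the following property. For every inclusion-minimal $s$–$t$ cut $K$ with at most $\kappa$ arcs, with probability at least $2^{-O(\kappa^4\log\kappa)}$:*

1. *$K$ is a minimum $s$–$t$ cut of $G+A$, and*
2. *$s$ reaches the same vertices in $G+A-K$ as in $G-K$.*

This is their theorem on star cuts, specialized to minimal cuts.

Gajarský, Hliněný and Tiwary [5] ruled out FPT formulations for independent set, a W[1]-hard problem, with a bound of $n^{\Omega(\sqrt k)}$. Matchings of size $k$ do have FPT formulations [9]. Pelleriti and Pokutta [14] recently proved a $2^{\Omega(n)}$ bound for stable set polytopes, which by the closing argument of [3] excludes size $2^{o(k)}n^{O(1)}$ for vertex cover. They also gave explicit matroids of nearly exponential extension complexity, following a counting argument of Rothvoß [18]. Bounds of that size require growing rank, and do not exclude FPT formulations.

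Our upper bounds build on the weighted FPT algorithms of [10, 11, 12]. From those papers we take the $2K_2$-freeness condition, the resulting monotonicity between flow paths, the plan of branching until some paths can be reversed, and the pattern of the encodings in Corollary 1. We add a cover of all solutions, independent of any weights, by few small polytopes. We also use color coding [1] and the view of clause deletion as a skew-symmetric cut problem [17].

For the lower bounds, Lemma 4 is a variant of the rectangle decompositions in [7, 13]. Slack matrices that count witnesses and subtract one appear in [6], and bounded independence is used in [14]. The digraph in Theorem 7 adapts hardness gadgets from [8, 15].

## 2. Formulations for Median Families

**Definition 1.** *Let $C_1,\dots,C_k$ be disjoint, linearly ordered subsets of $V$, called chains. A* median family *is a set $M\subseteq C_1\times\dots\times C_k$ that contains the coordinatewise median of any three of its members. We identify each tuple with a $k$-subset of $V$.*

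View each chain as a set of integers. A *staircase* on $i\ne j$ with signs $\sigma,\tau\in\{\pm1\}$ is a set $U\subseteq C_i\times C_j$ such that $(a,b)\in U$, $\sigma a'\ge\sigma a$ and $\tau b'\ge\tau b$ imply $(a',b')\in U$. It is *falling* if $\sigma=\tau$ and *rising* otherwise. A tuple $z$ *avoids* it if $(z_i,z_j)\notin U$.

**Lemma 1.** *Let $M$ consist of the tuples that avoid $e$ given staircases, no two with the same coordinates and signs. Then $M$ is a union of at most $k^e$ families $M'$ with $\operatorname{xc}(P_k(M'))\le kn$.*

*Proof.* We use induction on $e$, and may assume that no chain or staircase is empty. Regard the staircases as the edges of a multigraph on $[k]$.

Suppose first that every cycle has an even number of falling edges. Then the falling edges form a cut. Reversing the chains on one side makes every staircase rising. Number $C_i$ as $1,\dots,n_i$, and introduce variables
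$$1=y_{i,1}\ge y_{i,2}\ge\dots\ge y_{i,n_i+1}=0,$$
where $y_{i,a}$ stands for $z_i\ge a$.

Write each staircase $U$ on an ordered pair $(i,j)$ with signs $(+,-)$. For each $a$ occurring as a first coordinate in $U$, take the largest $b$ with $(a,b)\in U$ and impose $y_{i,a}\le y_{j,b+1}$. These are at most $kn$ difference constraints in total. They define an integral polytope whose integer points encode $M$. Assigning $y_{i,a}-y_{i,a+1}$ to the element $a\in C_i$ maps it onto $P_k(M)$.

Now suppose that some cycle, possibly of length two, has an odd number of falling edges. For each staircase $U$ on it, define on $\mathbb R^2$
$$g(a,b)=\tfrac12+\max_{(a_0,b_0)\in U}\min\{\sigma(a-a_0),\tau(b-b_0)\}+\varepsilon(\sigma a+\tau b).$$
For small $\varepsilon>0$, this function is positive on $U$ and negative on the rest of $C_i\times C_j$. It is continuous, and in each variable it is strictly monotone with range $\mathbb R$. Its zero set is therefore the graph of a monotone bijection of $\mathbb R$, which is decreasing exactly when $U$ is falling.

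The composition of these bijections around the cycle is decreasing, so it has a fixed point. Hence there are reals $c_i$ with $g(c_i,c_j)=0$ on every edge of the cycle.

Given $z\in M$, mark $i$ if $z_i\ge c_i$. By parity, the cycle has a falling edge whose ends are marked alike, or a rising edge whose ends are marked differently. On that edge, $\sigma(z_i-c_i)$ and $\tau(z_j-c_j)$ are both nonnegative or both nonpositive. The first case would put $(z_i,z_j)$ in $U$. Thus $z$ lies in the box
$$\sigma(z_i-c_i)\le0,\qquad\tau(z_j-c_j)\le0,$$
all of whose tuples avoid $U$. At most $k$ such boxes cover $M$, and one staircase can be dropped in each. ∎

**Proposition 1.** *Every median family $M$ satisfies $\operatorname{xc}(P_k(M))\le k^{2k^2}(kn+1)$.*

*Proof.* Encode a tuple by the bits $[z_i\ge a]$. Medians become majorities, so Theorem 3 describes the encoded family by 2-clauses. A clause within one chain removes elements from that chain. A clause between two chains excludes a staircase. Merging staircases with the same coordinates and signs leaves at most $2k^2$ of them. Apply Lemma 1 and Theorem 1. ∎

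## 3. FPT Formulations for Deletion Problems

**Definition 2.** *A* bundled formula *consists of a set $\Phi_0$ of* hard *2-clauses and, for each $v\in V$, a* bundle *$B_v$ of at most $b$ 2-clauses. Each bundle has its own copies of its clauses. A set $Z\subseteq V$ is a* deletion set *if $\Phi_0\cup\bigcup_{v\notin Z}B_v$ is satisfiable. The formula is* linked *if, whenever two clauses of $B_v$ share no variable, some clause of $\Phi_0\cup B_v$ contains a variable of each.*

Fix a linked formula with a deletion set $W$ of size $k$. After negating variables, the all-false assignment satisfies every clause outside the bundles of $W$. Let $T$ be the set of at most $2kb$ variables in those bundles. Call a literal *visible* if it is positive or its variable belongs to $T$. Then every clause contains the negation of a visible literal.

For an assignment $\alpha$ to $T$, let $G_\alpha$ have the literals and two terminals $s,t$ as its vertices. A clause $\ell\vee\ell'$ contributes the arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$. A literal $\ell$ that is true under $\alpha$ contributes $s\to\ell$ and $\neg\ell\to t$. With $\neg s=t$, negating and reversing a path gives another path, its *mirror*.

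A set $D$ of bundle clauses is *separating* if removing its arcs leaves no $s$–$t$ path. In that case let $R_D$ be the set of vertices still reachable from $s$. Let $\beta_D$ make a variable true exactly when its positive literal lies in $R_D$.

**Lemma 2.** *A set $D$ is separating if and only if some extension of $\alpha$ satisfies all clauses outside $D$. If so, $\beta_D$ is such an extension, every literal in $R_D$ is true under $\beta_D$, and every true visible literal lies in $R_D$.*

*Proof.* Under a satisfying extension, no remaining arc leaves the set consisting of $s$ and the true literals. So $D$ is separating.

Conversely, let $D$ be separating. If both $\ell$ and $\neg\ell$ were in $R_D$, a path to $\ell$ followed by the mirror of a path to $\neg\ell$ would reach $t$. Hence every literal in $R_D$ is true under $\beta_D$. The arcs out of $s$ now show that $\beta_D$ extends $\alpha$, and the claim about visible literals follows.

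Finally, write a clause outside $D$ as $\ell\vee\ell'$ with $\neg\ell$ visible. If $\ell$ is false, then $\neg\ell\in R_D$. Therefore $\ell'\in R_D$, and $\ell'$ is true. ∎

An arc is *inside* $R_D$ if both its ends lie in $R_D$, and *outside* if neither does. For two arcs of $B_v$, a pattern in $\{\text{inside},\text{outside}\}^2$ is *forbidden* if it occurs for no separating $D$ disjoint from $B_v$. The arcs are *coupled* if they have a forbidden pattern.

**Lemma 3.** *Let $D$ be an inclusion-minimal separating set, and let $K$ be the set of arcs leaving $R_D$. Then $K$ is a minimal $s$–$t$ cut, and $s$ reaches exactly $R_D$ in $G_\alpha-K$. For each $v$, the arcs of $K$ that belong to $B_v$ are connected under coupling.*

*Proof.* All arcs of $K$ come from $D$, and the claim about reachability is immediate.

For minimality, take an arc $\neg\ell\to\ell'$ of $K$, from a clause $\gamma$. We show that $\ell'$ reaches $t$ in $G_\alpha-K$. If $\neg\ell'\in R_D$, mirror a path to $\neg\ell'$ that avoids the arcs of $D$. Otherwise the other arc of $\gamma$ is not in $K$. By minimality of $D$, some simple $s$–$t$ path avoids the arcs of $D\setminus\{\gamma\}$. Its only arc in $K$ is $\neg\ell\to\ell'$, and its final segment is the required path.

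By minimality and Lemma 2, $\beta_D$ violates every clause $\ell\vee\ell'$ of $D$. We claim that this clause has an arc in $K$ with a visible end on the variable of $\ell$. If $\neg\ell$ is visible, take $\neg\ell\to\ell'$. Otherwise both $\ell$ and $\neg\ell'$ are visible, and we take $\neg\ell'\to\ell$.

Now consider two clauses of $D\cap B_v$. They have variables that are equal or occur together in a clause of $\Phi_0\cup B_v$. Choose arcs in $K$ with visible ends on these variables. For any separating $D'$ disjoint from $B_v$, each inside/outside pattern of the arcs prescribes the values of these variables under $\beta_{D'}$. One pattern is inconsistent or violates the linking clause, so the arcs are coupled.

The two arcs of a single clause are also coupled, because they cannot both be inside. Connectivity follows. ∎

**Theorem 5.** *The deletion sets $\mathcal F$ of a linked formula with $n$ bundles of at most $b$ clauses satisfy*
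$$\operatorname{xc}(P_k(\mathcal F))\le2^{O((kb)^4\log(2kb))}\,n\log n.$$

*Proof.* We may assume that the polytope is nonempty, so that $W$ exists. We may also assume that the formula is unsatisfiable, since otherwise the polytope is $\{x\in[0,1]^V\mid\sum_vx_v=k\}$.

For each deletion set $Z$ of size $k$, use Lemma 2 to fix an assignment $\alpha_Z$ and a minimal separating set $D_Z\subseteq\bigcup_{v\in Z}B_v$. Let $K_Z$ be the cut from Lemma 3. It has at most $2kb$ arcs.

A *trial* chooses $\alpha$ uniformly, applies Theorem 4 to $G_\alpha$ with $\kappa=2kb$, and colors $V$ uniformly with $k$ colors. It *catches* $Z$ if $\alpha=\alpha_Z$, the conclusions of Theorem 4 hold for $K_Z$, and $Z$ receives all $k$ colors. This has probability at least $2^{-O((kb)^4\log(2kb))}$. There are at most $n^k$ sets $Z$, so some list of $2^{O((kb)^4\log(2kb))}\log n$ trials catches them all.

By Proposition 1 and Theorem 1, it suffices to cover the sets caught by one trial with $2^{O(k^2b^2)}$ median families of deletion sets.

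*Types.* Fix a trial that catches some set. Fix a maximum flow in $G_\alpha+A$, given by paths $\pi_1,\dots,\pi_\lambda$ with $\lambda\le2kb$. For a caught $Z$, each path contains exactly one arc of $K_Z$. Its earlier arcs are inside $R_{D_Z}$, and its later arcs are outside.

Number the arcs within each bundle. The *type* of $Z$ records:

- for each path $\pi_p$, the color $c(p)$ of the bundle that owns its cut arc, and the number of that arc;
- for each two paths of the same color, the forbidden patterns of their cut arcs.

There are $2^{O(k^2b^2)}$ types. Fix one, and let $C_i$ consist of the elements of color $i$ in caught sets of this type. For $v\in C_{c(p)}$, let $e_p(v)$ be the arc of $B_v$ with the recorded number. It lies on $\pi_p$, so $\pi_p$ induces a linear order on $C_{c(p)}$.

*The orders agree up to reversal.* Let $\pi_p,\pi_{p'}$ have color $i$ and coupled cut arcs. Take distinct $v,v'\in C_i$ and a caught set $Z'\ni v'$ of our type. Then $v\notin Z'$, so $D_{Z'}$ is disjoint from $B_v$. The arc $e_p(v)$ is inside $R_{D_{Z'}}$ if $v$ precedes $v'$ on $\pi_p$, and outside otherwise. The same holds for $p'$.

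Thus one of the four possible outcomes of comparing $v$ with $v'$ in the two orders never occurs. Exchanging $v$ and $v'$ excludes the opposite outcome too. The two orders are therefore equal or opposite. By Lemma 3, this extends to all paths of color $i$. Order $C_i$ by one such path, or arbitrarily if there is none.

*The median family.* Let $M$ consist of all $(v_1,\dots,v_k)\in C_1\times\dots\times C_k$ for which $\{e_p(v_{c(p)})\mid p\in[\lambda]\}$ is an $s$–$t$ cut of $G_\alpha+A$. It contains every caught set of our type, and its members are deletion sets by Lemma 2.

These cuts are minimum. Given two minimum cuts, taking the earlier arc on every path gives a minimum cut, and so does taking the later arc: intersect or unite their source sides. Hence the pathwise median of three minimum cuts is a minimum cut. Medians are unaffected by reversing an order, so $M$ is a median family. ∎

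**Corollary 1.** *For an $n$-vertex graph or digraph $G$, we have $\operatorname{xc}(P_k(\mathcal F))\le2^{k^{O(1)}}n\log n$ when $\mathcal F$ consists of the vertex sets that meet:*

1. *all odd cycles of an undirected graph;*
2. *all directed cycles, or all those containing an arc from a given set $S$;*
3. *all paths joining any of a given list of terminal pairs in an undirected graph.*

*Proof.* (1) Use the bundles $B_v=\{x_v\vee y_v\}$, and the hard clauses $\neg x_u\vee\neg x_v$ and $\neg y_u\vee\neg y_v$ for each edge $uv$. The deletion sets are exactly the odd cycle transversals.

For the other parts, fix $W\in\mathcal F$ of size $k$, if there is one. We give a linked formula for each map $j:W\to[k]$, such that their deletion sets together form $\mathcal F$. Theorems 1 and 5 then apply.

Each formula has variables $v_i^-,v_i^+$. It has the clauses $v_i^-\Rightarrow v_i^+$ in $B_v$, and the hard clauses $u_i^+\Rightarrow v_i^-$ for each arc $uv$, where an undirected edge counts as two arcs. In the assignments below, a deleted vertex $v$ has all $v_i^-$ true and all $v_i^+$ false.

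(2) Let $i$ range over $[2k+1]$. Add the hard clauses:

- $v_{i'}^-\Rightarrow v_i^-$ for $i<i'$, which make the formula linked;
- $u_{2i}^+\Rightarrow v_{2i+1}^-$ for $uv\in S$ and $i\le k$;
- $w_{2j(w)}^-$ and $\neg w_{2j(w)+1}^+$ for $w\in W$.

A surviving cycle with an arc of $S$ contains some $w\in W$. Following the implications around it forces $w^+_{2j(w)+1}$, a contradiction.

Conversely, let $Z\in\mathcal F$. List the strong components of $G-Z$ that meet $W$ in topological order as $L_1,L_2,\dots$, and choose $j$ accordingly. Put $h(v)=2i$ on $L_i$. For any other surviving vertex put $h(v)=2i+1$, where $i$ is the largest index such that $L_i$ reaches $v$, or $0$ if there is none. Then $h$ is nondecreasing along arcs, and it increases along every arc of $S$ with its tail in some $L_i$. Setting $v_i^-=v_i^+=[h(v)\ge i]$ satisfies all remaining clauses.

(3) Let $i$ range over $[k]$. Add $\neg v_i^-\vee\neg v_{i'}^-$ to $B_v$ for $i\ne i'$, which makes the formula linked. Add the hard clauses $w^-_{j(w)}$ for $w\in W$, and $\neg u_i^+\vee\neg v_i^+$ for each terminal pair $\{u,v\}$.

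A surviving path between a pair contains some $w\in W$, and so violates the pair's clause for $i=j(w)$. Conversely, for $Z\in\mathcal F$, number the components of $G-Z$ that meet $W$ and choose $j$ accordingly. For $v\notin Z$, make $v_i^-$ and $v_i^+$ true exactly when $v$ lies in component $i$. ∎

## 4. Problems Without FPT Formulations

Fix integers $d\ge1$ and $r\ge2d$. Let $q$ be a prime, $\Sigma=\mathbb F_q^{100}$ and $Q=|\Sigma|$. The notation $o(1)$ refers to $q\to\infty$ with $r,d$ fixed.

Let $x,y$ be independent random elements of $\Sigma^r$, each *$2d$-wise uniform*: any $2d$ of its coordinates are jointly uniform. The *mass* of a set of pairs is its probability under $(x,y)$.

A *cell* is a rectangle $X'\times Y'$ together with a set $J\subseteq[r]$, $|J|\le2d$, such that $x_J$ and $y_J$ are constant on the rectangle. Its mass is at most $Q^{-2|J|}$. A cell of positive mass is *spread* if $|J|\le d$ and, for every $K\subseteq[r]\setminus J$ with $|K|\le d$, each value of $x_K$ and each value of $y_K$ has conditional probability at most $Q^{-0.9|K|}$.

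**Lemma 4.** *Every rectangle can be partitioned into spread cells and a remainder of mass at most $4^dq^{-5d}$.*

*Proof.* We prove by downward induction on $j=|J|$ that a cell of mass $\mu$ has such a partition with remainder at most
$$2^{2d-j}\sqrt\mu\;Q^{-0.95j-0.05d}.\tag{1}$$
The case $j=0$ is the lemma. If $j>d$, discard the whole cell, since $\mu\le\sqrt\mu\,Q^{-j}$.

Let $j\le d$. While the current cell has positive mass and is not spread, pick a violating value of $x_K$ or $y_K$ and remove the subrectangle on which it occurs. What remains is a cell with the same $J$. If the mass before step $t$ is $\mu_t$, the removed mass is $\delta_t>\mu_tQ^{-0.9|K|}$.

Split the removed part by the value of the other vector on $K$. This gives at most $Q^{|K|}$ cells with index set $J\cup K$. By Cauchy–Schwarz, the square roots of their masses sum to at most
$$Q^{|K|/2}\sqrt{\delta_t}\le Q^{0.95|K|}\,\delta_t/\sqrt{\mu_t}.$$
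Apply induction to these cells. Since $\sum_t(\mu_t-\mu_{t+1})/\sqrt{\mu_t}\le2\sqrt\mu$, we obtain (1). ∎

Let $z(x,y)$ count the indices $i$ with $\langle x_i,y_i\rangle\ne0$. Let $E_I$ be the event that $\langle x_i,y_i\rangle=0$ for all $i\in I$. For $|I|\le2d$,
$$q^{-|I|}\le\Pr[E_I]\le(1+o(1))q^{-|I|}.\tag{2}$$

**Lemma 5.** *Suppose that $z\ge1$ on $X\times Y$, and that $\Pr[(x,y)\notin X\times Y\mid E_I]\le2r/q$ whenever $|I|\le d$. If $q$ is large in terms of $r$, then the matrix $z-1$ on $X\times Y$ is not a sum of at most $q^{3d}$ nonnegative rank-one matrices.*

*Proof.* Consider a spread cell $C$ with index set $J$ and mass $\mu$, and let $|I|\le d$. With $\omega=e^{2\pi\mathrm i/q}$,
$$\Pr[E_{I\setminus J}\mid C]=q^{-|I\setminus J|}\sum_{\xi\in\mathbb F_q^{I\setminus J}}\mathbb E\big[\omega^{\sum_i\xi_i\langle x_i,y_i\rangle}\mid C\big].$$
If $\xi$ has support $K$, the corresponding character matrix has operator norm $Q^{|K|/2}$. Given $C$, the vectors $x_K,y_K$ are independent, and their probability vectors have Euclidean norm at most $Q^{-0.45|K|}$. So the term for $\xi$ has modulus at most $Q^{-0.4|K|}=q^{-40|K|}$. The nonzero $\xi$ contribute $o(1)$ to the sum.

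By (2), uniformly over spread cells,
$$\Pr[C\mid E_I]=(1+o(1))\,\phi_C(I),\qquad\phi_C(I):=\mu\,q^{|I\cap J|}\,[E_{I\cap J}\text{ holds on }C].$$
The function $\phi_C$ is defined and nonnegative for *all* $I\subseteq[r]$. It is a multilinear polynomial of degree at most $d$ in the characteristic vector of $I$.

Suppose the decomposition exists, and extend the matrix by zeros to a function $S$ on $\Sigma^r\times\Sigma^r$. Each rank-one term has entries at most $r$. It is therefore a nonnegative combination of rectangle indicators with total weight at most $r$.

Apply Lemma 4 to these rectangles. For $|I|\le d$, the remainders contribute at most $rq^{3d}\cdot4^dq^{-5d}\cdot q^d=o(1)$ to $\mathbb E[S\mid E_I]$. By (2) and the hypothesis, this expectation is $r-1-|I|+o(1)$. Hence one nonnegative combination $p$ of the functions $\phi_C$ satisfies
$$p(I)=r-1-|I|+o(1)\qquad\text{for all }|I|\le d.$$

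By Möbius inversion, the coefficients of a multilinear polynomial of degree at most $d$ are fixed linear combinations of its values on sets of size at most $d$. The same estimate therefore holds for every $I$. In particular $p([r])=-1+o(1)$, which contradicts $p\ge0$. ∎

**Theorem 6.** *For every $k\ge600$ and every sufficiently large prime $q$, there is a $k\times n$ matrix of rank $k$ over $\mathbb F_q$, with $q^{100}\le n\le kq^{100}$, whose base polytope has extension complexity at least $n^{k/10^4}$.*

*Proof.* Put $d=\lfloor k/200\rfloor$ and $r=200d$. Split an $r\times100r$ Vandermonde matrix with distinct nodes into blocks $A_1,\dots,A_r$ of $100$ columns. Any $2d$ blocks form an invertible matrix. Our matrix has a column $A_i\xi$ for each $(i,\xi)\in[r]\times\Sigma$. A direct sum with an identity matrix raises the rank to $k$ without changing the extension complexity.

Choose $x\in\Sigma^r$ and $h\in\mathbb F_q^r$ uniformly, and put $y_i=A_i^{\mathsf T}h$. Both $x$ and $y$ are $2d$-wise uniform. Let $X$ contain those $x$ for which $A_1x_1,\dots,A_rx_r$ is a basis. Let $Y$ contain the vectors $y$ arising from $h\ne0$.

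For $h\ne0$, every basis has at least one column that is not orthogonal to $h$. This is a valid inequality, and its slack at the basis given by $x\in X$ is $z(x,y)-1$.

It remains to check the probability hypothesis of Lemma 5. Let $|I|\le d$. First, $\Pr[h=0\mid E_I]\le q^{d-r}$. Given $h$ and $E_I$, the vectors $A_ix_i$ are independent and uniform in subspaces $U_i$. Each $U_i$ has codimension at most one in the column space of $A_i$, and equals that space if $i\notin I$. For $L\subseteq[r]$,
$$\dim\sum_{i\in L}U_i\ \ge\ \begin{cases}99|L|,&|L|\le2d,\\198d,&2d<|L|\le3d,\\r,&|L|>3d.\end{cases}$$
This is always at least $|L|$. By Rado's theorem [16], one can choose a basis with one vector from each $U_i$. The determinant is thus a nonzero polynomial of degree $r$ on $\prod_iU_i$, and it vanishes with probability at most $r/q$.

Lemma 5 and Theorem 2 give extension complexity at least $q^{3d}$. Since $3d>k/100$, this exceeds $n^{k/10^4}$ for large $q$. ∎

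For a bipartite graph $H$, let $\mathrm{LAB}(H,N)$ be the convex hull of the following vectors, one for each labeling $f:V(H)\to[N]$. The coordinate $(ij,a,b)$, for an edge $ij$, is one exactly when $f(i)=a$ and $f(j)=b$.

**Lemma 6.** *There is a constant $c>0$ such that, for every large $r$, some connected bipartite graph $H$ with $2|V(H)|+|E(H)|\le8r$ satisfies $\operatorname{xc}(\mathrm{LAB}(H,N))\ge N^{cr}$ for infinitely many $N$.*

*Proof.* Let $r'=\lfloor r/400\rfloor$. Form an $r\times r'$ zero-one matrix $B$ by picking four random positions in each row, with repetition. If a set of $j$ rows picks no column exactly once, it uses at most $2j$ columns. For $2j\le r'$, the probability that this happens for some $j$ rows is at most
$$\binom rj\binom{r'}{2j}\Big(\frac{2j}{r'}\Big)^{4j}\le\Big(\frac{4e^3rj}{r'^2}\Big)^j.$$
These bounds sum to less than one over $1\le j\le2d$, for some $d=\Omega(r)$. We can therefore fix $B$ so that any $2d$ rows are linearly independent over every field.

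Choose $u,u'\in\Sigma^{r'}$ uniformly, and put $x=x^0+Bu$ and $y=y^0+Bu'$. These are $2d$-wise uniform for any shifts $x^0,y^0$. For random shifts, the expected number of pairs $(u,u')$ with $z(x,y)=0$ is at most $q^{r/2}(2/q)^r<1$. Fix shifts with no such pair. Lemma 5 then applies to the supports of $x$ and $y$.

Let $H$ be the incidence graph of the rows and nonzero columns of $B$, with one extra node adjacent to all rows. Put $N=Q^4$. Using surjections from $[N]$, let a column's label specify its entry of $u$, and let a row's label specify $u$ on the support of that row.

Set the coordinates of inconsistent label pairs to zero. On the resulting face, every vertex determines a vector $x$ in the support, and every such $x$ occurs. Since $x_i$ depends only on the label of row $i$, the function $z(x,y)-1$ is affine on this face for each $y$, and it is nonnegative. Thus $\operatorname{xc}(\mathrm{LAB}(H,N))\ge q^{3d}=N^{3d/400}$. ∎

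**Theorem 7.** *There is a constant $c'>0$ such that, for every large $k$ and infinitely many $n$, some $n$-vertex digraph has the following property. The family $\mathcal F$ of vertex sets meeting all $s_1$–$t_1$ paths and all $s_2$–$t_2$ paths satisfies $\operatorname{xc}(P_k(\mathcal F))\ge n^{c'k}$. This holds also for two-terminal multiway cut, where $s_1=t_2$, $s_2=t_1$ and terminals cannot be deleted.*

*Proof.* Take $H$ and $N$ from Lemma 6 with $r=\lfloor k/8\rfloor$. For a node $i$ on side $\iota\in\{1,2\}$ of $H$, create a *feeder* and a *drain*:
$$s_\iota\to p_{i,N}\to\dots\to p_{i,0}\to t_\iota,\qquad s_\iota\to p'_{i,N+1}\to\dots\to p'_{i,1}\to t_\iota.$$
For each edge $ij$ with $i$ on side 1, create a grid $[N]^2$ whose arcs increase one coordinate by one. Attach it by the arcs
$$p_{i,a}\to(a,1),\quad(a,N)\to p'_{i,a},\quad p_{j,b}\to(1,b),\quad(N,b)\to p'_{j,b}.$$
Add $k-2|V(H)|-|E(H)|$ padding paths from $s_1$ to $t_1$, each with one inner vertex. There are $O(kN^2)$ vertices in all.

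Take the face on which no terminal, $p_{i,N}$ or $p'_{i,1}$ is deleted, and each feeder, drain and padding path loses exactly one vertex. Write the deleted vertices of node $i$ as $p_{i,a_i-1}$ and $p'_{i,a'_i+1}$. The numbers $a_i,a'_i\in[N]$ are linear functions on this face.

Each row $a$ of grid $ij$ with $a_i\le a\le a_i'$ must be cut, and likewise for columns. So the number $\nu_{ij}$ of deleted vertices in that grid satisfies
$$\nu_{ij}\ge a'_i-a_i+1,\qquad\nu_{ij}\ge a'_j-a_j+1.$$
Take the subface on which all these inequalities are tight. Since $H$ is connected, all $\nu_{ij}$ are equal. They sum to $|E(H)|$, so each is one. Hence $a_i=a_i'$, and grid $ij$ loses exactly the vertex $(a_i,a_j)$.

Conversely, every labeling $(a_i)$ gives a member of $\mathcal F$ in this way. A surviving $s_1$–$t_1$ path would have to enter some grid $ij$ in a row at least $a_i$, and leave it for the drain of $i$ in a row at most $a_i$. It would then follow row $a_i$ and meet the deleted vertex. The second pair is symmetric.

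The subface therefore projects onto $\mathrm{LAB}(H,N)$, which gives the bound. Identifying $s_1$ with $t_2$ and $s_2$ with $t_1$ creates no new simple path between the terminals of a pair. ∎

We can now state the dichotomy. Let $\Gamma$ be a finite set of Boolean relations. A *$\Gamma$-instance* consists of hard 2-clauses and $n$ constraints, each applying a relation of $\Gamma$ to a tuple of variables. A *deletion set* is a set of these constraints whose removal leaves a satisfiable instance.

The *Gaifman graph* of a relation joins two coordinates if the projection onto them is not all of $\{0,1\}^2$. Call the relation *tame* if it is a conjunction of 2-clauses and its Gaifman graph has no induced $2K_2$, that is, no induced pair of disjoint edges.

**Theorem 8.** *Fix a finite $\Gamma$, and let $\mathcal F$ denote the deletion sets of a $\Gamma$-instance.*

1. *If every relation in $\Gamma$ is tame, then every instance has $\operatorname{xc}(P_k(\mathcal F))\le2^{O(k^4\log 2k)}n\log n$.*
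2. *Otherwise, for every large $k$ and infinitely many $n$, some instance of size polynomial in $n$ has $\operatorname{xc}(P_k(\mathcal F))\ge n^{\Omega(k)}$.*

*Proof.* (1) Replace each constraint by the bundle of all clauses on two distinct coordinates that are valid for its relation. For unary relations, use unit clauses. These bundles have bounded size and define the constraints. Two variable-disjoint clauses give disjoint edges of the Gaifman graph, and an edge between those supplies a linking clause. Apply Theorem 5.

(2) The family in Theorem 7 consists of the deletion sets of the formula with bundles
$$B_v=\{v_1^-\Rightarrow v_1^+,\ v_2^-\Rightarrow v_2^+\}.$$
Its hard clauses are $(s_i)_i^-$, $\neg(t_i)_i^+$, and $u_i^+\Rightarrow v_i^-$ for arcs $uv$, where $i=1,2$. It suffices to simulate each $B_v$ by a bounded gadget using a relation $\varrho\in\Gamma$ that is not tame.

Suppose that $\varrho$ is not a conjunction of 2-clauses. Then it is neither empty nor full. Add a constraint $\varrho(w)$ on fresh variables. Use Theorem 3 to express "$w\notin\varrho$ or both clauses of $B_v$ hold". Passing to a face makes the auxiliary constraints undeletable. Deleting $\varrho(w)$ now has exactly the effect of deleting $B_v$.

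Otherwise, say that coordinates $1,2$ and $3,4$ induce a $2K_2$. The projection of $\varrho$ onto these four coordinates is closed under majority. By Theorem 3, it is the product of two proper binary relations in which every coordinate takes both values. After suitable negations of coordinates, each factor contains $00$ and $11$ but not $10$.

Apply $\varrho$ to fresh variables, and let $\ell_1,\dots,\ell_4$ be the corresponding literals. Add the hard clauses
$$v_1^-\Rightarrow\ell_1,\quad\ell_2\Rightarrow v_1^+,\quad v_2^-\Rightarrow\ell_3,\quad\ell_4\Rightarrow v_2^+.$$
With the constraint present, this gadget expresses exactly $B_v$. With it deleted, the gadget imposes nothing. ∎

## 5. Conclusion

FPT formulations extend from vertex cover to odd cycle transversal, directed feedback vertex set and undirected multicut, with nearly linear dependence on $n$. They do not extend to all FPT problems, nor to all problems solved by the greedy algorithm.

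Three limitations remain. First, our upper bounds assert existence, and we have not analyzed the time needed to build the formulations. Second, their dependence on $k$ is far from single-exponential. It is natural to ask whether size $2^{O(k)}n^{O(1)}$ suffices for directed feedback vertex set. Third, Theorem 6 leaves rational matrices open. Among finite fields, its use of a growing field is necessary.

**Remark 1.** *Over $\mathbb F_q$, the base polytope of a $k\times n$ matrix of rank $k$ has extension complexity at most $q^{k^2}(n+1)$.*

*Proof.* There are at most $q^{k^2}$ choices for the $k$ vectors of a basis. For each choice, selecting one column equal to each vector gives a product of simplices with at most $n$ facets. Apply Theorem 1. ∎
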